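# Bias Learning Without Hyper-Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A bias learner uses a sample of related tasks to choose a hypothesis space, but it must first be given a family of spaces to choose from. We ask whether this *hyper-bias* can be dispensed with when tasks and examples are unlimited. For Boolean classifiers it cannot. For every bias learner and every $d$ there is an environment that is solved perfectly by a space of VC dimension one, and in which every space of VC dimension at most $d$ that the learner produces, at any sample size, is almost no better than guessing. For randomized classifiers it can, provided the accuracy required on novel tasks is fixed in advance. More precisely, given a bound $r_k\ge 2/\sqrt k$ on Rademacher complexity at each sample size $k$, a universally consistent bias learner exists if and only if $r_k$ does not tend to zero. For classifiers that toss $b$ coins, the threshold between attainable and unattainable complexity is exactly $2^{-b}$.

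## 1. Introduction

The choice of a hypothesis space is the step in machine learning that depends most on prior knowledge. Baxter (2000) proposed to automate it. His learner samples tasks from an *environment*, samples examples from each task, and returns a hypothesis space that should contain good solutions to novel tasks. The space is selected from a family supplied by hand. Baxter calls this family the *hyper-bias*, considers the objection that one hard choice has been traded for another, and asks in closing how far the family might itself be learnt.

In ordinary learning, prior knowledge only buys speed. Stone (1977) showed that a single rule, which assumes nothing about the task, converges to the best possible error on every task. In this paper we ask whether there is a Stone theorem for bias learning. The output must be restricted, since the space of all functions suits every environment and helps with none. So suppose we know that the environment admits a good hypothesis space of VC dimension $d$, and know nothing else. Can a learner eventually find one?

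There is reason to expect so. The data determine the environment in the limit, and the answer is indeed yes if all tasks have densities with respect to a common measure. But the inputs of each task may occupy their own thin subset of the input space, as the images of one face are often supposed to do. The learner must then provide hypotheses for subsets it has never sampled, while keeping the whole collection simple. Our conclusions are as follows.

- With Boolean classifiers, hyper-bias is indispensable. Every learner whose outputs have bounded VC dimension stays near chance level forever in some environment that has a perfect bias of VC dimension one.

- With randomized classifiers and a fixed target accuracy $\varepsilon$, no hyper-bias is needed. One learner competes with every space of VC dimension $d$ in every environment, using $O(d/\varepsilon^2)$ examples of each training task and of each novel task.

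Both conclusions come from an approximation problem. We show that a learner without hyper-bias can match the best *finite* hypothesis space of the permitted complexity, and in general can do no better. We then determine when finite spaces are as good as arbitrary ones.

### 1.1 Related Work

We know of no earlier treatment of this question. The closest results, and the sources of the ideas we use, are listed below.

- **Bias learning with a given family.** The bounds of Baxter (2000), Maurer, Pontil, and Romera-Paredes (2016) and Aliakbarpour et al. (2024) assume a known family of limited complexity. Yang, Hanneke, and Carbonell (2013) learn a prior over a known VC class under a fixed input distribution.

- **Limits of bias learning.** Alon, Hanneke, Moran, and Shalit (2024) give a family whose learnability, with uniform sample sizes and outputs in the family, is independent of the axioms of set theory. The union of that family has VC dimension one, so it is no obstacle to a learner that may output any simple space. Our lower bound allows such outputs, and allows sample sizes that depend on the environment.

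- **Universal consistency.** Stone's conclusion extends to all separable metric spaces (Hanneke, Kontorovich, Sabato, & Weiss, 2021). The usual negative results say that convergence can be arbitrarily slow (Devroye, Györfi, & Lugosi, 1996, chapter 7), whereas here it fails altogether. Our learner is ordinary structural risk minimization. The new point is what it converges to.

- **Partial concept classes.** Alon, Hanneke, Holzman, and Moran (2021) construct easily learnt tasks that no space of finite VC dimension solves. In our environments such a space exists but cannot be found.

- **Finite approximation.** Adams and Nobel (2012) and van Handel (2013) approximate function classes by finite objects under a single measure. We need approximation under uncountably many mutually singular measures, with the complexity preserved. Lemma 11 is close in spirit to their work and to Talagrand (1987), and uses the box-counting argument of Erdős (1964).

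- **Techniques.** The passage from continuous to Borel functions in Theorem 6 is modelled on duality for marginal problems (Kellerer, 1984). The environment of Theorem 7 uses replicated secret sharing (Ito, Saito, & Nishizeki, 1987). Its analysis uses Shearer's entropy argument (Chung, Graham, Frankl, & Shearer, 1986) and resembles round elimination in communication complexity (Miltersen, Nisan, Safra, & Wigderson, 1998).

### 1.2 Overview of the Paper

Section 2 defines the model, states the two main theorems and reduces them to statements about finite hypothesis spaces. Section 3 specializes to Boolean classifiers and to classifiers with limited randomization. Section 4 concludes. The longer proofs are in the appendices. The principal symbols are collected here.

| Symbol | Description | Section |
|---|---|---|
| $\mathrm{er}_Q(\mathcal H)$ | Error of the space $\mathcal H$ in the environment $Q$ | 2.1 |
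| $\mathcal A(\mathbf z)$ | Output of a bias learner on an $(n,m)$-sample | 2.1 |
| $R_k(\mathcal H)$ | Rademacher complexity on $k$ points | 2.1 |
| $\mathbb V_d$ | Boolean spaces of VC dimension at most $d$ | 2.2 |
| $\mathbb H_r$ | Spaces with $R_k\le r_k$ for all $k$ | 2.2 |
| $\mathrm{opt}_Q$, $\mathrm{fin}_Q$ | Best error of a space, and of a finite space, in a family | 2.2 |
| $\pi Q$ | The environment $Q$ with its inputs recoded | 2.4 |

## 2. The Model and Main Results

### 2.1 Tasks, Environments and Learners

We take $X=\{0,1\}^{\mathbb N}$ and $Y=\{\pm1\}$. Uncountable Polish spaces are all Borel isomorphic, so the main results hold equally for inputs in $[0,1]$ or in Euclidean space.

- A *hypothesis* is a Borel map $h\colon X\to[-1,1]$. It predicts $+1$ with probability $(1+h(x))/2$, so its loss is $l(h(x),y)=(1-yh(x))/2$. It is *Boolean* if its values are $\pm1$.

- A *hypothesis space* is a set $\mathcal H=\{F(\cdot,t):t\in T\}$ of hypotheses, where $T=\{0,1\}^{\mathbb N}$ and $F$ is Borel. This is equivalent to Baxter's permissibility condition.

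- A *task* is a distribution $P$ on $X\times Y$, and an *environment* is a distribution $Q$ on tasks.

Write $\mathrm{er}_P(h)$ for the expected loss of $h$ and $\hat{\mathrm{er}}_z(h)$ for its average loss on a training set $z$. An $(n,m)$-*sample* $\mathbf z=(z_1,\dots,z_n)$ consists of $m$ independent examples from each of $n$ tasks drawn independently from $Q$. We regard samples of all sizes as corners of one infinite array. Following Baxter, define

$$\mathrm{er}_Q(\mathcal H):=\int\inf_{h\in\mathcal H}\mathrm{er}_P(h)\,dQ(P),\qquad \hat{\mathrm{er}}_{\mathbf z}(\mathcal H):=\frac1n\sum_{i=1}^n\inf_{h\in\mathcal H}\hat{\mathrm{er}}_{z_i}(h).$$

A *bias learner* maps each $(n,m)$-sample to a hypothesis space $\mathcal A(\mathbf z)=\{F_{n,m}(\cdot,t,\mathbf z):t\in T\}$, where $F_{n,m}$ is Borel. It sees inputs to infinite precision and need not be computable. Measurability is dealt with in Appendix D.

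We measure the difficulty of learning a novel task with $\mathcal H$ by the Rademacher complexity

$$R_k(\mathcal H):=\sup_{x_1,\dots,x_k\in X}\ \mathbb E_\sigma\sup_{h\in\mathcal H}\frac1k\sum_{i=1}^k\sigma_ih(x_i),$$

where $\sigma$ is uniform on $\{\pm1\}^k$. The following facts are standard (see Boucheron, Bousquet, & Lugosi, 2005; the first follows by averaging over which point is left out).

**Lemma 1.**

1. *$R_k(\mathcal H)$ is nonincreasing in $k$.*

2. *If $z\sim P^k$, then $\mathbb E\sup_{h\in\mathcal H}(\mathrm{er}_P(h)-\hat{\mathrm{er}}_z(h))\le R_k(\mathcal H)$. Consequently*
$$\mathbb E\inf_h\hat{\mathrm{er}}_z(h)\le\inf_h\mathrm{er}_P(h)\le\mathbb E\inf_h\hat{\mathrm{er}}_z(h)+R_k(\mathcal H),$$
*and if $\mathcal H$ is finite, a minimizer $\hat h$ of $\hat{\mathrm{er}}_z$ satisfies $\mathbb E\,\mathrm{er}_P(\hat h)\le\min_h\mathrm{er}_P(h)+R_k(\mathcal H)$.*

3. *If $\mathcal H$ is finite, then $R_k(\mathcal H)\to0$. If $\mathcal H$ is Boolean with VC dimension at most $d$, then $R_k(\mathcal H)\le C_0\sqrt{d/k}$ for an absolute constant $C_0$.*

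### 2.2 Neutral Families

A family carries no hyper-bias if it limits the complexity of a space without favouring any description of the inputs.

**Definition 1.** *A nonempty family $\mathbb H$ of hypothesis spaces is* neutral *if, along with each member $\mathcal H$, it contains every nonempty finite subset of $\mathcal H$ and the space $\mathcal H\circ\phi:=\{h\circ\phi:h\in\mathcal H\}$ for every Borel $\phi\colon X\to X$.*

One example is the family $\mathbb V_d$ of all Boolean spaces of VC dimension at most $d$. For another, call a nonincreasing sequence $r=(r_k)$ of positive numbers a *budget*, and let

$$\mathbb H_r:=\{\mathcal H:R_k(\mathcal H)\le r_k\text{ for all }k\}.$$

For any neutral family put

$$\mathrm{opt}_Q(\mathbb H):=\inf_{\mathcal H\in\mathbb H}\mathrm{er}_Q(\mathcal H),\qquad\mathrm{fin}_Q(\mathbb H):=\inf_{\mathcal H\in\mathbb H,\ \mathcal H\text{ finite}}\mathrm{er}_Q(\mathcal H).$$

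**Definition 2.** *A bias learner is* universal *for $\mathbb H$ if its outputs lie in $\mathbb H$ and, for every environment $Q$, $\mathrm{er}_Q(\mathcal A(\mathbf z))\to\mathrm{opt}_Q(\mathbb H)$ in probability as $n,m\to\infty$.*

### 2.3 Existence of Universal Bias Learners

**Theorem 2.** *Let $r$ be a budget with $r_k\to0$, let $\varepsilon>0$, and let $\mathcal A$ be any bias learner. There is an environment $Q$ with the following properties.*

1. *Some $\mathcal H_\circ\in\mathbb V_1$ has $\mathrm{er}_Q(\mathcal H_\circ)=0$ and $R_k(\mathcal H_\circ)\le2/\sqrt k$ for all $k$.*

2. *With probability one, for all $n$ and $m$,*
$$\mathcal A(\mathbf z)\in\mathbb H_r\quad\Longrightarrow\quad\mathrm{er}_Q(\mathcal A(\mathbf z))\ge\tfrac12-\varepsilon.$$

**Theorem 3.** *Let $r$ be a budget with $\lim r_k>0$. There is a universal bias learner for $\mathbb H_r$ whose outputs are finite. For every environment $Q$ and every fixed $m$, it satisfies, with probability one,*

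$$\limsup_{n\to\infty}\mathrm{er}_Q(\mathcal A(\mathbf z))\le\mathrm{opt}_Q(\mathbb H_r)+r_m.$$

Both theorems are proved in Section 2.5. We note some consequences first.

1. If $r_k\ge2/\sqrt k$ for all $k$, then $\mathbb H_r$ has a universal learner if and only if $\lim r_k>0$.

2. Taking $r_k=C_0\sqrt{d/k}$ in Theorem 2 shows that no $\mathbb V_d$ with $d\ge1$ has a universal learner. The theorem also applies to budgets that decay arbitrarily slowly, so it rules out very large nonparametric outputs as well.

3. In Theorem 3 take $r_k=\max\{C_0\sqrt{d/k},\varepsilon\}$ and $m\ge C_0^2d/\varepsilon^2$. Then $\mathbb V_d\subseteq\mathbb H_r$. Suppose a novel task is learnt from $m$ examples by minimizing empirical error over the learnt space. By Lemma 1, as $n\to\infty$ the expected error is at most $\mathrm{opt}_Q(\mathbb V_d)+2\varepsilon+o(1)$. Baxter found that, for a given class of features, the number of examples required per task falls to the order that suffices when the right bias is known. This remains true with no hyper-bias at all.

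### 2.4 Reduction to Finite Hypothesis Spaces

**Theorem 4.** *For every neutral family $\mathbb H$ there is a bias learner whose outputs are finite members of $\mathbb H$, such that for every $Q$, $\mathrm{er}_Q(\mathcal A(\mathbf z))\to\mathrm{fin}_Q(\mathbb H)$ in probability as $n,m\to\infty$. For fixed $m$, with probability one,*

$$\limsup_{n\to\infty}\mathrm{er}_Q(\mathcal A(\mathbf z))\le\mathrm{fin}_Q(\mathbb H)+\sup_{\mathcal H\in\mathbb H}R_m(\mathcal H).$$

*Proof.* For each $N$ and $s$, the lists of $N$ functions of the first $s$ input bits that form a member of $\mathbb H$ make up a subset of $[-1,1]^{N2^s}$. Choose a countable dense subset of each such set, and enumerate the resulting spaces as $\mathcal H_1,\mathcal H_2,\dots$. We claim that $\inf_i\mathrm{er}_Q(\mathcal H_i)=\mathrm{fin}_Q(\mathbb H)$ for all $Q$.

Let $\mathcal H\in\mathbb H$ be finite and let $\mu$ be the law of an input from a random task. Partition $X$ into finitely many Borel sets, on each of which every $h\in\mathcal H$ varies by at most $\varepsilon$. Let $\phi$ send each set to one of its points. Since $\phi$ has finite range, some $\phi'$ depending on finitely many bits satisfies $\mu(\phi\ne\phi')\le\varepsilon$. Then $\mathcal H\circ\phi'\in\mathbb H$ and $\int\max_h|h-h\circ\phi'|\,d\mu\le3\varepsilon$, so $\mathrm{er}_Q(\mathcal H\circ\phi')\le\mathrm{er}_Q(\mathcal H)+3\varepsilon/2$. The claim follows by density.

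The learner returns the first $\mathcal H_i$ with $i\le n$ that minimizes $\hat{\mathrm{er}}_{\mathbf z}(\mathcal H_i)+R_m(\mathcal H_i)$. By Hoeffding's inequality, with probability at least $1-2/n^2$ all $n$ empirical errors lie within $\sqrt{3\log n/(2n)}$ of their means. In that event Lemma 1(2) gives

$$\mathrm{er}_Q(\mathcal A(\mathbf z))\le\min_{i\le n}\big[\mathrm{er}_Q(\mathcal H_i)+R_m(\mathcal H_i)\big]+\sqrt{6\log n/n}.$$

The first assertion follows from Lemma 1(3), and the second from the Borel–Cantelli lemma. □

A learner may beat $\mathrm{fin}_Q$ in a particular environment, for instance by having the right answer built in. The next theorem shows that this advantage disappears when the inputs are recoded.

**Definition 3.** *Assign an independent fair bit $\xi(u)$ to every finite binary string $u$. The* random recoding *is the homeomorphism $\pi\colon X\to X$ that adds $\xi(u)$, modulo 2, to the $i$th bit of $x$, where $u$ consists of the first $i-1$ bits of $x$. Applying $\pi$ to all inputs turns a task $P$ into $\pi P$ and an environment $Q$ into $\pi Q$.*

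For a neutral family, recoding changes neither $\mathrm{opt}_Q$ nor $\mathrm{fin}_Q$.

**Theorem 5.** *Let $\mathbb H$ be $\mathbb V_d$, or $\mathbb H_r$ with $r_k\to0$. Let $Q$ be an environment in which almost every task has an atomless input distribution, and let $\mathcal A$ be any bias learner. For almost every $\pi$, with probability one over data from $\pi Q$, for all $n$ and $m$,*

$$\mathcal A(\mathbf z)\in\mathbb H\quad\Longrightarrow\quad\mathrm{er}_{\pi Q}(\mathcal A(\mathbf z))\ge\mathrm{fin}_Q(\mathbb H).$$

*Proof.* See Appendix A. □

### 2.5 Approximation by Finite Hypothesis Spaces

It remains to compare $\mathrm{fin}_Q$ with $\mathrm{opt}_Q$. A finite space can reproduce both the error and the complexity of any space, up to an additive $\varepsilon$.

**Theorem 6.** *For every hypothesis space $\mathcal H$, environment $Q$, integer $K\ge1$ and $\varepsilon>0$, there is a finite space $\mathcal H'$ with*

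$$\mathrm{er}_Q(\mathcal H')\le\mathrm{er}_Q(\mathcal H)+\varepsilon\qquad\text{and}\qquad R_k(\mathcal H')\le R_k(\mathcal H)+\varepsilon\quad(k\le K).$$

*Proof.* See Appendix B. □

No rate of decay of the complexity can be preserved, however.

**Theorem 7.** *Let $k_1,k_2,\dots$ be integers with $k_j>j$. There is an environment $Q$, all of whose tasks have atomless input distributions, with the following properties.*

1. *Some $\mathcal H_\circ\in\mathbb V_1$ has $\mathrm{er}_Q(\mathcal H_\circ)=0$ and $R_k(\mathcal H_\circ)\le2/\sqrt k$ for all $k$. The sets $h^{-1}(1)$, $h\in\mathcal H_\circ$, are pairwise disjoint.*

2. *Every finite hypothesis space $\mathcal H$ satisfies*
$$\mathrm{er}_Q(\mathcal H)\ge\frac12-\sum_{j\ge1}\Big(3jR_{k_j}(\mathcal H)+\frac1{k_j}\Big).\tag{1}$$

*Proof.* See Appendix C. □

Each task in this environment has a random prototype. A positive example is the prototype with most of its features hidden, and a negative example is the negated prototype with most of its features hidden. Any finite number of examples have visible features in common, and this makes a perfect bias possible.

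*Proof of Theorem 2.* Choose $k_j>j$ with $3jr_{k_j}+1/k_j\le\varepsilon2^{-j}$, and take $Q$ from Theorem 7. By (1), $\mathrm{fin}_Q(\mathbb H_r)\ge1/2-\varepsilon$. By Theorem 5, $\pi Q$ has the second required property for almost every $\pi$. The space $\mathcal H_\circ\circ\pi^{-1}$ gives the first. □

*Proof of Theorem 3.* By Theorem 4 it suffices to show that $\mathrm{fin}_Q(\mathbb H_r)=\mathrm{opt}_Q(\mathbb H_r)$. Let $r_\infty=\lim r_k$, choose $K$ with $r_K\le r_\infty+\varepsilon$, and apply Theorem 6 to any $\mathcal H\in\mathbb H_r$. By Lemma 1(1), $R_k(\mathcal H')\le r_k+2\varepsilon$ for all $k$. Multiply every member of $\mathcal H'$ by $c=r_\infty/(r_\infty+2\varepsilon)$. The result is a finite member of $\mathbb H_r$ with error at most $\mathrm{er}_Q(\mathcal H)+\varepsilon+(1-c)/2$. Let $\varepsilon\to0$. □

## 3. Classifiers with Limited Randomization

### 3.1 Boolean Hypothesis Spaces

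Theorem 2 fixes the permitted complexity before the environment is chosen. One might hope to escape it by letting the learner select the VC dimension from the data. The dimension must then tend to infinity as the error tends to zero, and it can be forced to grow at any prescribed rate.

**Corollary 8.** *Let $1/4\ge c_1\ge c_2\ge\cdots$ tend to zero. For every bias learner there is an environment $Q$ with $\mathrm{opt}_Q(\mathbb V_1)=0$ such that, with probability one, for all $n$, $m$ and $d\ge1$,*

$$\mathcal A(\mathbf z)\in\mathbb V_d\quad\Longrightarrow\quad\mathrm{er}_Q(\mathcal A(\mathbf z))\ge c_d.$$

*Proof.* Theorem 7 and Lemma 1(3) give environments $Q_d$ with $\mathrm{fin}_{Q_d}(\mathbb V_d)\ge1/4$. Prefix every input of $Q_d$ with the string $0^d1$. Mix these environments with weight $1-4c_2$ for $d=1$ and $4(c_d-c_{d+1})$ for $d\ge2$, and call the mixture $Q$.

The components of index at least $d$ have total weight at least $4c_d$, so $\mathrm{fin}_Q(\mathbb V_d)\ge c_d$. Extend the perfect hypotheses for each component by $-1$ on inputs that lack its prefix. Their positive sets remain disjoint, so $\mathrm{opt}_Q(\mathbb V_1)=0$. Now choose a recoding for which Theorem 5 holds for every $d$. □

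The obstruction depends on tasks having singular input distributions.

**Definition 4.** *An environment is* smooth *if there is a distribution $\mu$ on $X$ such that, for every $M$, the joint law of $M$ inputs from one random task is absolutely continuous with respect to $\mu^M$.*

This holds, for example, if every task has an input density with respect to $\mu$. The learner need not know $\mu$.

**Corollary 9.** *In every smooth environment, the error of the learner of Theorem 4 for $\mathbb V_d$ converges in probability to $\mathrm{opt}_Q(\mathbb V_d)$.*

*Proof.* By Lemma 11 in Appendix A, each $\mathcal H\in\mathbb V_d$ has a countable subset with the same error. By bounded convergence, that error is approached by finite subsets. Hence $\mathrm{fin}_Q(\mathbb V_d)=\mathrm{opt}_Q(\mathbb V_d)$. □

### 3.2 Upper and Lower Bounds for $q$-Step Hypotheses

We now determine how much randomization is needed.

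**Definition 5.** *A hypothesis space is* $q$-step *if $(1+h(x))/2\in\{0,1/q,\dots,1\}$ for all its members $h$ and all $x$.*

Boolean spaces have $q=1$, and classifiers that toss $b$ fair coins have $q=2^b$.

**Theorem 10.** *Let $q$ and $k$ be positive integers.*

1. *If $\gamma>1/q+C_0\sqrt{d/k}$, there is a bias learner whose outputs are $q$-step spaces with $R_k\le\gamma$, and whose error converges in probability to at most $\mathrm{opt}_Q(\mathbb V_d)$ in every environment $Q$.*

2. *Suppose a bias learner outputs only $q$-step spaces with $R_k<1/q$. For every $\varepsilon>0$ there is an environment $Q$ with $\mathrm{opt}_Q(\mathbb V_1)=0$ in which, with probability one, its error is at least $1/2-\varepsilon$ for all $n$ and $m$.*

*Proof.* (1) The $q$-step spaces with $R_k\le\gamma$ form a neutral family $\mathbb H$. By Theorem 4 it suffices to show that $\mathrm{fin}_Q(\mathbb H)\le\mathrm{opt}_Q(\mathbb V_d)$. Given $\mathcal H\in\mathbb V_d$, take $\mathcal H'$ from Theorem 6 with $K=k$ and $\varepsilon<\gamma-1/q-C_0\sqrt{d/k}$. For $u\in[0,1)$ let $\mathcal H^u$ consist of the functions

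$$h^u:=\frac2q\Big\lfloor\frac{q(1+h)}2+u\Big\rfloor-1,\qquad h\in\mathcal H'.$$

This is a finite $q$-step space. Each $h^u-h$ is within $1/q$ of the constant $(2u-1)/q$, and adding one constant to every hypothesis does not change $R_k$. Hence $R_k(\mathcal H^u)\le R_k(\mathcal H')+1/q\le\gamma$. For uniform $u$ we have $\mathbb E_uh^u=h$, so $\mathbb E_u\mathrm{er}_Q(\mathcal H^u)\le\mathrm{er}_Q(\mathcal H')\le\mathrm{er}_Q(\mathcal H)+\varepsilon$. Some $u$ satisfies this bound, and $\varepsilon$ can be arbitrarily small.

(2) Let $\mathcal H$ be an output. For $a=1,\dots,q$ let $h^{(a)}$ be $+1$ where $(1+h)/2\ge a/q$ and $-1$ elsewhere, so that $h=\frac1q\sum_ah^{(a)}$. Suppose $\{h^{(a)}:h\in\mathcal H\}$ shatters $x_1,\dots,x_k$, and put $c=(2a-1)/q-1$. Then for each $\sigma$ some $h$ has $\sigma_i(h(x_i)-c)\ge1/q$ for all $i$. This gives $R_k(\mathcal H)\ge1/q$, contrary to assumption.

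Each of these $q$ Boolean spaces therefore has VC dimension below $k$. It follows that $R_s(\mathcal H)\le C_0\sqrt{k/s}$ for all $s$. Apply Theorem 2 with this budget. □

Since $k$ may be taken as large as we like, the two parts meet. A learner that competes with $\mathbb V_d$ in every environment can guarantee any complexity above $1/q$, and none below.

## 4. Conclusion

We have determined when Baxter's model admits a learner that needs no hyper-bias. In the worst case, what can be learnt about an environment from data alone is what a finite hypothesis space can express. Finite spaces of randomized classifiers are as good as arbitrary spaces at any fixed accuracy. They cannot preserve a bound on VC dimension, or any other prescribed rate at which Rademacher complexity tends to zero. For guarantees of that kind, no amount of data can replace hyper-bias.

Several questions remain.

- **Number of tasks.** Theorem 3 is asymptotic, and its learner searches exhaustively. Under which assumptions on the environment can Theorem 6 be made quantitative?

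- **Geometric environments.** The environments of Theorem 7 were built for the purpose. Can there be a gap between $\mathrm{fin}_Q$ and $\mathrm{opt}_Q$ when each task is supported on a smooth curve or surface?

- **Deeper hierarchies.** Does the same dichotomy govern a learner that samples many environments and returns a family of hypothesis spaces?

## Appendix A. Proof of Theorem 5

The idea is that, conditionally on the data, a recoded environment is smooth. We first show that uncountable spaces have no advantage in smooth environments.

### A.1 Smooth Environments

**Lemma 11.** *If $Q$ is smooth and $R_k(\mathcal H)\to0$, then $\mathrm{er}_Q(\mathcal H_0)=\mathrm{er}_Q(\mathcal H)$ for some countable $\mathcal H_0\subseteq\mathcal H$.*

*Proof.* Take $\mu$ from Definition 4 and let $\mathcal H_0$ be a countable subset of $\mathcal H$ that is dense in $\mathcal H$ for the $L^1(\mu)$ distance. Fix $\varepsilon>0$ and choose $s$ with $R_s(\mathcal H)<\varepsilon/8$. For $\delta>0$ let $B_\delta\subseteq X^s$ be the set of tuples $\mathbf x$ for which some difference $f=h-h'$ of members of $\mathcal H$ satisfies

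$$\int|f|\,d\mu\le\delta\qquad\text{and}\qquad f(x_i)>\varepsilon\quad(i=1,\dots,s).$$

Select such an $f_{\mathbf x}$ measurably for each $\mathbf x\in B_\delta$. We claim that

$$\mu^s(B_\delta)^{2^s}\le s2^{s+1}\delta/\varepsilon.\tag{2}$$

Draw $2s$ independent points $x_i^+,x_i^-$ from $\mu$. For $\sigma\in\{\pm1\}^s$ put $\mathbf x^\sigma=(x_1^{\sigma_1},\dots,x_s^{\sigma_s})$. Applying the Cauchy–Schwarz inequality once in each coordinate shows that all $2^s$ tuples $\mathbf x^\sigma$ lie in $B_\delta$ with probability at least $\mu^s(B_\delta)^{2^s}$.

If $\sigma_i=-1$, then $x_i^+$ is independent of $\mathbf x^\sigma$. By Markov's inequality, the event that $\mathbf x^\sigma\in B_\delta$ and $f_{\mathbf x^\sigma}(x_i^+)>\varepsilon/2$ then has probability at most $2\delta/\varepsilon$. So if (2) fails, there is an outcome in which, for every $\sigma$ and $i$, the value $f_{\mathbf x^\sigma}(x_i^+)$ exceeds $\varepsilon$ when $\sigma_i=1$ and is at most $\varepsilon/2$ when $\sigma_i=-1$. For that outcome,

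$$\frac\varepsilon4\le\mathbb E_\sigma\frac1s\sum_{i=1}^s\sigma_if_{\mathbf x^\sigma}(x_i^+)\le2R_s(\mathcal H)<\frac\varepsilon4.$$

This contradiction proves (2). The sets $B_\delta$ therefore decrease to a $\mu^s$-null set as $\delta\to0$.

Let $z$ consist of $M$ examples from one random task. By smoothness, almost surely there is a $\delta>0$ such that no $s$ of its inputs, taken at distinct positions, form a tuple in $B_\delta$. Given $h\in\mathcal H$, choose $h'\in\mathcal H_0$ within $\delta$ of $h$. Then $|h-h'|>\varepsilon$ at fewer than $2s$ positions. Hence

$$\inf_{\mathcal H_0}\hat{\mathrm{er}}_z\le\inf_{\mathcal H}\hat{\mathrm{er}}_z+\frac\varepsilon2+\frac{2s}M.$$

Taking expectations and using Lemma 1(2) for both spaces gives

$$\mathrm{er}_Q(\mathcal H_0)\le\mathrm{er}_Q(\mathcal H)+\frac\varepsilon2+\frac{2s}M+R_M(\mathcal H).$$

Let $M\to\infty$ and then $\varepsilon\to0$. The reverse inequality holds because $\mathcal H_0\subseteq\mathcal H$. □

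### A.2 Conditioning on the Sample

Fix $n$ and $m$. Draw an $(n,m)$-sample $\mathbf z^0$ from $Q$, together with two independent assignments $\xi',\xi''$ of fair bits to finite strings. Let $\xi$ equal $\xi'$ on prefixes of the inputs in $\mathbf z^0$, and $\xi''$ elsewhere. Then $\xi$ defines a random recoding $\pi$ independent of $\mathbf z^0$, so given $\pi$, the sample $\mathbf z=\pi\mathbf z^0$ is drawn from $\pi Q$. Moreover, $\mathbf z$ does not depend on $\xi''$.

Now fix $\mathbf z^0$ and $\xi'$. This fixes $\mathcal H=\mathcal A(\mathbf z)$, and we may suppose that $\mathcal H\in\mathbb H$. Let $\bar Q$ be the law of $\pi P$ when $P\sim Q$ and $\xi''$ is random.

We check that $\bar Q$ is smooth with respect to the uniform measure $\lambda$ on $X$. Let $x_1,\dots,x_M$ be inputs from a random task of $Q$. There are no atoms, so almost surely they differ from one another and from the inputs of $\mathbf z^0$. Condition on them, and choose $s$ so that all these differences appear within the first $s$ bits. Beyond position $s$, the bits of $\pi x_1,\dots,\pi x_M$ use distinct bits of $\xi''$, none of which affects the first $s$ positions. The conditional law of $(\pi x_1,\dots,\pi x_M)$ is thus at most $2^{sM}\lambda^M$. A mixture of such laws is absolutely continuous with respect to $\lambda^M$.

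Lemma 11 now gives a countable $\mathcal H_0\subseteq\mathcal H$ with

$$\mathbb E_{\xi''}\big[\mathrm{er}_{\pi Q}(\mathcal H_0)-\mathrm{er}_{\pi Q}(\mathcal H)\big]=\mathrm{er}_{\bar Q}(\mathcal H_0)-\mathrm{er}_{\bar Q}(\mathcal H)=0.$$

The integrand is nonnegative, so it vanishes almost surely. By bounded convergence, $\mathrm{er}_{\pi Q}(\mathcal H_0)$ is the infimum of $\mathrm{er}_{\pi Q}(\mathcal H')=\mathrm{er}_Q(\mathcal H'\circ\pi)$ over finite $\mathcal H'\subseteq\mathcal H_0$. By neutrality each of these is at least $\mathrm{fin}_Q(\mathbb H)$.

The implication in the theorem therefore fails with probability zero under the joint law of $(\pi,\mathbf z)$. Fubini's theorem and a countable union over $(n,m)$ complete the proof. □

## Appendix B. Proof of Theorem 6

Let $F$ index $\mathcal H$. For any Borel $G\colon X\times T\to[-1,1]$, write $\mathcal H_G=\{G(\cdot,t):t\in T\}$. We express error and complexity through affine functionals of $G$.

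Choose a measurable map $\tau$ from tasks to $T$ such that $\mathrm{er}_P(F(\cdot,\tau(P)))\le\inf_{h\in\mathcal H}\mathrm{er}_P(h)+\varepsilon$. Let $\nu$ be the law of $(x,y,\tau(P))$ when $P\sim Q$ and $(x,y)\sim P$, and put

$$L(G):=\int l(G(x,t),y)\,d\nu(x,y,t).$$

Then

$$\mathrm{er}_Q(\mathcal H_G)\le L(G)\qquad\text{and}\qquad L(F)\le\mathrm{er}_Q(\mathcal H)+\varepsilon.\tag{3}$$

Let $\Omega_k$ be the compact space of lists $\omega=(x_1,\dots,x_k,(t_\sigma)_{\sigma\in\{\pm1\}^k})$ with $x_i\in X$ and $t_\sigma\in T$. Define

$$\Lambda_\omega(G):=\mathbb E_\sigma\frac1k\sum_{i=1}^k\sigma_iG(x_i,t_\sigma),\qquad\text{so that}\qquad R_k(\mathcal H_G)=\sup_{\omega\in\Omega_k}\Lambda_\omega(G).\tag{4}$$

Let $\Omega$ be the disjoint union of $\Omega_1,\dots,\Omega_K$ and one further point $*$. Define $\Phi_G\colon\Omega\to\mathbb R$ by

$$\Phi_G(*):=L(G)-L(F),\qquad\Phi_G(\omega):=\Lambda_\omega(G)-R_k(\mathcal H)\quad(\omega\in\Omega_k).$$

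The function $\Phi_F$ is bounded, Borel and nowhere positive.

Let $\mathcal G$ be the convex set of those $G$ that depend on finitely many bits of $x$ and $t$. For $G\in\mathcal G$, the space $\mathcal H_G$ is finite and $\Phi_G$ is continuous. We claim that $\Phi_G<\varepsilon$ everywhere for some $G\in\mathcal G$. By (3) and (4), this proves the theorem with $2\varepsilon$ in place of $\varepsilon$.

Suppose the claim is false. Then the convex set $\{\Phi_G:G\in\mathcal G\}$ is disjoint from the open convex set $O=\{u\in C(\Omega):\max u<\varepsilon\}$. The Hahn–Banach and Riesz theorems give a nonzero finite signed measure $\rho$ on $\Omega$ with $\int u\,d\rho\le\int\Phi_G\,d\rho$ for all $u\in O$ and $G\in\mathcal G$. Since $O$ is closed under subtraction of nonnegative functions, $\rho$ is nonnegative. Normalize it to a probability measure. Taking $u$ constant shows that

$$\int\Phi_G\,d\rho\ge\varepsilon\qquad\text{for all }G\in\mathcal G.\tag{5}$$

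Define a distribution $\kappa$ on $X\times T$ as follows. Draw $\omega$ from $\rho$. If $\omega=*$, draw $(x,y,t)$ from $\nu$ and return $(x,t)$. Otherwise return $(x_i,t_\sigma)$ with $i$ and $\sigma$ uniform. Then

$$\int\Phi_G\,d\rho\le\int\Phi_F\,d\rho+\int|G-F|\,d\kappa\le\int|G-F|\,d\kappa.$$

Let $G$ be the conditional expectation of $F$ under $\kappa$ given the first $s$ bits of $x$ and $t$, set to zero on null cells. This $G$ lies in $\mathcal G$, and the right-hand side tends to zero as $s\to\infty$ by martingale convergence. This contradicts (5). □

## Appendix C. Proof of Theorem 7

### C.1 The Environment

Put $D_j=jk_j^2$ and $[D_j]=\{1,\dots,D_j\}$. Let $S_j$ be the set of $j$-element subsets of $[D_j]$, and for $\theta\in[D_j]$ let $S_j(\theta)=\{a\in S_j:\theta\in a\}$.

A *prototype* is a sequence $t=(t_1,t_2,\dots)$ of functions $t_j\colon S_j\to\{\pm1\}$. An input is a sequence $x=((\theta_1,v_1),(\theta_2,v_2),\dots)$ with $\theta_j\in[D_j]$ and $v_j\colon S_j(\theta_j)\to\{\pm1\}$. Both spaces are countably infinite products of finite sets with at least two elements, so we identify them with $T$ and $X$.

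The task $P_t$ draws $y,\theta_1,\theta_2,\dots$ independently and uniformly, and sets

$$v_j(a)=y\,t_j(a)\qquad(a\in S_j(\theta_j)).$$

Its input distribution is atomless. Let $Q$ be the law of $P_t$ for uniformly random $t$.

### C.2 A Perfect Bias

Say that $x$ *matches* $t$ if there are sets $B_j\subseteq[D_j]$, with $\theta_j\in B_j$ and $\sup_j|B_j|<\infty$, such that

$$v_j(a)=t_j(a)\qquad\text{for all }j\text{ and all }a\in S_j\text{ containing }B_j.$$

This relation is a countable union of closed sets. Let $M_t$ be the set of inputs matching $t$, let $h_t$ be $+1$ on $M_t$ and $-1$ elsewhere, and put $\mathcal H_\circ=\{h_t:t\in T\}$.

A positive example of $P_t$ matches $t$, with $B_j=\{\theta_j\}$. A negative example does not: once $j\ge\sup_i|B_i|$, some $a\in S_j$ contains $B_j$, and there $v_j(a)=-t_j(a)$. Hence $\mathrm{er}_Q(\mathcal H_\circ)=0$.

Suppose $x$ matches $t$ and $t'$, with sets $B_j$ and $B'_j$, and $x'$ matches $t$, with sets $B''_j$. For every $a\in S_j$ containing $B_j\cup B'_j\cup B''_j$,

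$$v'_j(a)=t_j(a)=v_j(a)=t'_j(a).$$

So $x'$ matches $t'$. Thus any two of the sets $M_t$ are equal or disjoint. The patterns $(+,+)$ and $(+,-)$ cannot both occur on a pair of inputs, so $\mathcal H_\circ\in\mathbb V_1$.

Finally, fix $x_1,\dots,x_k$ and let $C$ range over the distinct, and hence disjoint, sets $\{i:x_i\in M_t\}$. Then

$$\mathbb E_\sigma\sup_t\sum_i\sigma_ih_t(x_i)=2\,\mathbb E_\sigma\max_C\sum_{i\in C}\sigma_i\le2\Big(\mathbb E_\sigma\sum_C\Big(\sum_{i\in C}\sigma_i\Big)^2\Big)^{1/2}\le2\sqrt k.$$

This proves part 1.

### C.3 Eliminating One Level

Fix a finite space $\mathcal H$. A *selector* is an $\mathcal H$-valued random variable $U$, jointly distributed with the uniform prototype $t$. Let $\zeta=(x,y)$ be an example from $P_t$, independent of $U$ given $t$, and put $e(U)=\mathbb E\,l(U(x),y)$. Say that $U$ has *depth* $j$ if its conditional law given $t$ depends only on $t_1,\dots,t_j$.

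**Lemma 12.** *For every selector $U$ of depth $j\ge1$ there is a selector $U^-$ of depth $j-1$ with*

$$e(U^-)\le e(U)+3jR_{k_j}(\mathcal H)+1/k_j.$$

*Proof.* Write $k=k_j$ and $w=(t_1,\dots,t_{j-1})$. Let $J(U)=I(U;t_j\mid w)$ be the conditional mutual information, in nats. Since $D_j\le k^3$,

$$J(U)\le|S_j|\le k^{3j}.\tag{6}$$

*One example carries little of this information.* We show that every selector of depth $j$ satisfies

$$I(U;\zeta\mid w)\le J(U)/k^2.\tag{7}$$

The example $\zeta$ is a function of $w$, $\theta_j$, the restriction of $t_j$ to $S_j(\theta_j)$, and the variables $y$, $(\theta_i)_{i\ne j}$ and $(t_i)_{i>j}$. These last variables and $\theta_j$ are jointly independent of $(U,w,t_j)$. Hence

$$I(U;\zeta\mid w)\le\frac1{D_j}\sum_{\theta\in[D_j]}I\big(U;\,t_j|_{S_j(\theta)}\,\big|\,w\big).$$

Order $S_j$ and put $c_a=\log2-H\big(t_j(a)\mid U,w,(t_j(b))_{b<a}\big)$, where $H$ denotes entropy. Given $w$, the values of $t_j$ are independent fair signs, so the chain rule gives $\sum_ac_a=J(U)$. Conditioning on fewer variables cannot decrease entropy, so the chain rule also gives $I(U;t_j|_A\mid w)\le\sum_{a\in A}c_a$ for every $A\subseteq S_j$. Each $a$ belongs to $S_j(\theta)$ for exactly $j$ values of $\theta$, and $j/D_j=1/k^2$. This proves (7).

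*Relearning the hypothesis discards information.* Let $P_{w,U}$ be the conditional law of $\zeta$ given $(w,U)$. Using fresh randomness, draw $\zeta_1,\dots,\zeta_k$ independently from $P_{w,U}$. Let $U'$ be the first member of $\mathcal H$, in a fixed order, that minimizes empirical error on them. Then $U'$ is a selector of depth $j$, and it is independent of $\zeta$ given $(w,U)$. Applying Lemma 1(2) conditionally on $(w,U)$,

$$e(U')=\mathbb E\,\mathrm{er}_{P_{w,U}}(U')\le\mathbb E\,\mathrm{er}_{P_{w,U}}(U)+R_k(\mathcal H)=e(U)+R_k(\mathcal H).\tag{8}$$

Given $w$, we have the Markov chain $t_j\to U\to(\zeta_1,\dots,\zeta_k)\to U'$. The $\zeta_i$ are independent given $(w,U)$, so their information about $U$ is subadditive. By data processing and (7),

$$J(U')\le I(U;\zeta_1,\dots,\zeta_k\mid w)\le k\,I(U;\zeta\mid w)\le J(U)/k.\tag{9}$$

*The remaining dependence can be removed.* Repeat the relearning step $3j$ times. By (6), (8) and (9), the result is a selector $V$ of depth $j$ with $J(V)\le1$ and $e(V)\le e(U)+3jR_k(\mathcal H)$.

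Draw $U^-$ afresh from the conditional law of $V$ given $w$. It has depth $j-1$. The relative entropy of the law of $(w,V,\zeta)$ with respect to that of $(w,U^-,\zeta)$ equals $I(V;\zeta\mid w)$, which is at most $1/k^2$ by (7). By Pinsker's inequality the two laws are within $1/k$ in total variation. The loss lies in $[0,1]$, so $e(U^-)\le e(V)+1/k$. □

### C.4 Completing the Proof

Let $U_*$ be the first member of $\mathcal H$ that minimizes $\mathrm{er}_{P_t}$, so that $e(U_*)=\mathrm{er}_Q(\mathcal H)$. It is a Borel function of $t$ with finitely many values. Hence, for any $\delta>0$, it agrees with probability at least $1-\delta$ with a function of $t_1,\dots,t_N$, for some $N$. This is where the finiteness of $\mathcal H$ is essential.

Applying Lemma 12 for $j=N,\dots,1$ produces a selector $U$ of depth $0$ with

$$e(U)\le\mathrm{er}_Q(\mathcal H)+\delta+\sum_{j\ge1}\Big(3jR_{k_j}(\mathcal H)+\frac1{k_j}\Big).$$

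Such a selector is independent of $\zeta$. Replacing $(t,y)$ by $(-t,-y)$ preserves their joint law and leaves $x$ unchanged, so $\mathbb E[y\mid x]=0$. Therefore $e(U)=1/2$, and letting $\delta\to0$ gives (1). □

## Appendix D. Measurability

We use four facts about Polish spaces from Bertsekas and Shreve (1978, chapter 7, especially Propositions 7.47–7.50). A function $g$ is *lower semianalytic* if every set $\{g<c\}$ is analytic.

(a) Analytic sets are measurable for the completion of every Borel probability measure.

(b) If $g(s,t)$ is bounded and Borel, then $\inf_tg(s,t)$ is lower semianalytic. For every $\varepsilon>0$, an $\varepsilon$-minimizer can be chosen as a universally measurable function of $s$.

(c) Integrating one variable of a bounded lower semianalytic function against a probability measure gives a lower semianalytic function.

(d) A Borel subset of a product has a universally measurable selection over its projection.

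Facts (a) and (b) show that $\mathrm{er}_Q(\mathcal H)$ and the expectations in Lemma 1 are well defined, and (b) supplies $\tau$ in Appendix B. The set $B_\delta$ in Lemma 11 is the projection of a Borel subset of $X^s\times T^2$, so it is analytic and (d) supplies $f_{\mathbf x}$.

By (b) and (c), $\mathrm{er}_{\pi Q}(\mathcal A(\mathbf z))$ is lower semianalytic in $(\xi,\mathbf z)$. Failure of $\mathcal A(\mathbf z)$ to lie in $\mathbb V_d$ or $\mathbb H_r$ is witnessed by finitely many inputs and indices, so it is an analytic condition on $\mathbf z$. The event in Theorem 5 is therefore universally measurable, which justifies the use of Fubini's theorem in Appendix A.2.

## References

Adams, T. M., & Nobel, A. B. (2012). Uniform approximation of Vapnik–Chervonenkis classes. *Bernoulli*, 18.

Aliakbarpour, M., Bairaktari, K., Brown, G., Smith, A., Srebro, N., & Ullman, J. (2024). Metalearning with very few samples per task. *COLT*. arXiv:2312.13978.

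Alon, N., Hanneke, S., Holzman, R., & Moran, S. (2021). A theory of PAC learnability of partial concept classes. *FOCS*. arXiv:2107.08444.

Alon, Y., Hanneke, S., Moran, S., & Shalit, U. (2024). On the ERM principle in meta-learning. arXiv:2411.17898.

Baxter, J. (2000). A model of inductive bias learning. *Journal of Artificial Intelligence Research*, 12. arXiv:1106.0245.

Bertsekas, D. P., & Shreve, S. E. (1978). *Stochastic Optimal Control: The Discrete Time Case*. Academic Press.

Boucheron, S., Bousquet, O., & Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9.

Chung, F. R. K., Graham, R. L., Frankl, P., & Shearer, J. B. (1986). Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory, Series A*, 43.

Devroye, L., Györfi, L., & Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

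Erdős, P. (1964). On extremal problems of graphs and generalized graphs. *Israel Journal of Mathematics*, 2.

Hanneke, S., Kontorovich, A., Sabato, S., & Weiss, R. (2021). Universal Bayes consistency in metric spaces. *Annals of Statistics*, 49.

Ito, M., Saito, A., & Nishizeki, T. (1987). Secret sharing scheme realizing general access structure. *IEEE Globecom*.

Kellerer, H. G. (1984). Duality theorems for marginal problems. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 67.

Maurer, A., Pontil, M., & Romera-Paredes, B. (2016). The benefit of multitask representation learning. *Journal of Machine Learning Research*, 17.

Miltersen, P. B., Nisan, N., Safra, S., & Wigderson, A. (1998). On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics*, 5.

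Talagrand, M. (1987). The Glivenko–Cantelli problem. *Annals of Probability*, 15.

van Handel, R. (2013). The universal Glivenko–Cantelli property. *Probability Theory and Related Fields*, 155.

Yang, L., Hanneke, S., & Carbonell, J. (2013). A theory of transfer learning with applications to active learning. *Machine Learning*, 90.
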